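# Beyond Chebyshev's Inequality for Derivatives of Quantum Neural Networks with Barren Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Barren Plateau (BP), the probability of finding a large gradient, Hessian element, or higher order derivative of a quantum neural network is usually bounded with Chebyshev's inequality, which is linear in the gradient variance. Here we determine, to within two percent, the largest power of the variance that can appear in such a bound. We consider circuits whose angles are independent and uniform, with each angle entering one gate whose generator has eigenvalues $\pm1$. For all such circuits, and for derivatives of any order, we show that the probability of exceeding a fixed fraction of the observable's norm is at most a constant times the normalized variance to the power $40/31>1.29$. The constant does not depend on the number of qubits, the depth, or the order. Hence, Chebyshev's inequality overestimates this probability by an exponential factor in every BP of this kind. We then construct explicit BPs showing that the power cannot exceed $\sqrt3/\ln(2+\sqrt3)\approx1.3152$.

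## I. Introduction

A Quantum Neural Network (QNN) is trained by adjusting the angles $\boldsymbol\theta$ of a quantum circuit to minimize a cost $C(\boldsymbol\theta)$. For many architectures, the variance of $\partial_iC$ over random angles decays exponentially with the number of qubits $n$. This is known as a barren plateau [1, 2].

Cerezo and Coles [3] showed that the problem extends to higher order derivatives. Combining the parameter shift rule with Chebyshev's inequality, they bounded a derivative of order $|\boldsymbol\alpha|+1$ as

$$\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq \frac{2^{|\boldsymbol\alpha|}\,{\rm Var}[\partial_iC]}{c^2}. \tag{1}$$

Bounds that are linear in the variance also underlie the results on gradient-free optimization [4] and narrow gorges [5], and a recent study of the Hessian likewise works with second moments [6]. The advantage of (1) is that it requires no information about the origin of the plateau. Stronger tail bounds are known for Haar random circuits [1, 7] and for $t$-designs with $t\geq4$ [7], but these use the higher moments of a specific ensemble.

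In this work we ask how far (1) can be improved without such information. The prefactor $2^{|\boldsymbol\alpha|}$ is easily removed, so the real question concerns the power of the variance. This power sets the exponential rate at which large derivatives become rare, and hence the number of random initializations needed to find one.

Our answer consists of two propositions and their corollaries. First, for independent uniform angles that each enter one gate with generator eigenvalues $\pm1$, and for thresholds $c$ at least an inverse polynomial fraction of the observable's norm, the power can be raised from $1$ to $1.29$. To our knowledge, no power larger than one was known in this generality, even for the gradient. Second, we construct a barren plateau that rules out every power above $1.3152$. We do not close the remaining gap.

The proof of the first result moves the angles into the complex plane, along a direction that is chosen one gate at a time. Its classical ingredients are Knothe's triangular maps [8], used coordinate by coordinate as in Talagrand's transport inequality [9], and harmonic measure [10]. It also needs an inequality on the circle, which we prove below. That inequality was motivated by the sharp logarithmic Sobolev inequality on the circle [11] and by the Hamilton–Jacobi form of such inequalities [12].

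## II. Preliminaries

We first fix our assumptions and notation, which follow Ref. [3].

### A. Cost function

We consider costs of the form

$$C(\boldsymbol\theta)=\sum_{x=1}^N{\rm Tr}\big[O_xV(\boldsymbol\theta)\rho_xV^\dagger(\boldsymbol\theta)\big],\qquad V(\boldsymbol\theta)=W_me^{-i\theta_m\sigma_m/2}\cdots W_1e^{-i\theta_1\sigma_1/2}W_0. \tag{2}$$

Here the $\rho_x$ are states, the $W_j$ are fixed unitaries, and the $\sigma_j$ are Hermitian with $\sigma_j^2=\mathbb 1$. Fixed noise channels between the gates are also covered, since they can be dilated to unitaries. We let $B$ be any upper bound on $\sum_x\|O_x\|$.

The $m$ angles are independent and uniform on $[0,2\pi)$. We write $\langle\cdot\rangle$, ${\rm Var}$ and $\Pr$ for averages, variances and probabilities under this distribution.

### B. Parameter shift rule

For a tuple of indices $\boldsymbol\alpha$, let $D^{\boldsymbol\alpha}=\partial_{\alpha_1}\cdots\partial_{\alpha_{|\boldsymbol\alpha|}}$ and $D^{i,\boldsymbol\alpha}=\partial_iD^{\boldsymbol\alpha}$. Iterating the parameter shift rule [13, 14] gives [3]

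$$D^{\boldsymbol\alpha}C(\boldsymbol\theta)=\sum_{k}c_k\,C(\boldsymbol\theta+\boldsymbol\delta_k),\qquad \sum_k|c_k|=1, \tag{3}$$

where the $\boldsymbol\delta_k$ are fixed real shifts.

### C. Barren plateaus

Periodicity gives $\langle\partial_iC\rangle=0$. The cost has a barren plateau if, for some $b>1$ and all $i$,

$${\rm Var}[\partial_iC]\leq F(n),\qquad F(n)\in\mathcal O(1/b^n). \tag{4}$$

Shifts preserve the uniform distribution, so (3) and the triangle inequality imply

$$\big\langle(D^{i,\boldsymbol\alpha}C)^2\big\rangle\leq{\rm Var}[\partial_iC]\leq\langle C^2\rangle. \tag{5}$$

This elementary step (see, e.g., Lemma 3.4 of Ref. [6]) already removes the factor $2^{|\boldsymbol\alpha|}$ from (1).

Shift invariance alone cannot improve the power of the variance. Suppose that the angles were uniform over the multiples of $\pi/2$, and that $C=\prod_{j=1}^n\cos\theta_j$. Then $\partial_iC\in\{0,\pm1\}$, and $\Pr(|\partial_iC|\geq1)={\rm Var}[\partial_iC]=2^{-n}$. Any improvement must therefore use the continuity of the angles.

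## III. Tail bound for derivatives of any order

Our first result compares a high moment of a derivative with its second moment.

**Proposition 1.** *There is an absolute constant $q$ with the following property. For every cost of the form (2) with independent uniform angles, and every tuple $\boldsymbol\alpha$ (possibly empty), the function $f=D^{\boldsymbol\alpha}C/B$ satisfies*

$$\langle|f|^q\rangle\leq\langle f^2\rangle^{40/31}. \tag{6}$$

*Consequently, for all $c>0$,*

$$\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\leq\Big(\frac Bc\Big)^q\left(\frac{{\rm Var}[\partial_iC]}{B^2}\right)^{40/31}. \tag{7}$$

The proof uses two lemmas in one variable, which are proved in the Appendices. Both involve the decreasing cubic

$$P(r)=1-r+\tfrac38r^2-\tfrac1{16}r^3,$$

which is positive exactly when $r<2$. The first lemma provides the direction in which each angle will move.

**Lemma 1.** *Let $h$ be a positive continuous function on the circle with $\langle h\rangle=1$. There is a real periodic $C^1$ function $v$ with $v'<2$ such that $P(v')\,e^{-3v^2/8}\geq h$ everywhere.*

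The second lemma provides the real and complex step sizes.

**Lemma 2.** *There is a compactly supported probability measure $\omega_0+\omega_1$ on $\mathbb C$, where $\omega_0,\omega_1$ are nonnegative and $\omega_0$ is supported on $[0,\frac12]$ with mass $t>0$, such that:*

*(a) $\ln|G(0)|\leq\int\ln|G|\,d(\omega_0+\omega_1)$ for every entire function $G$;*

*(b) $\int\ln(1-sr)\,d\omega_0(s)\geq\frac9{40}\,t\ln P(r)$ for every $r<2$;*

*(c) $\int({\rm Im}\,s)^2\,d\omega_1(s)\leq\frac9{40}\cdot\frac38\,t$.*

*Proof of Proposition 1.* We may assume that $f$ is not identically zero.

*Complex angles.* Using (3) and the spectral decompositions of the $\rho_x$, we can write $f$ as a convex combination of expectation values of operators of norm at most one, in states of the form $V(\boldsymbol\theta+\boldsymbol\delta_k)|\phi\rangle$. Take the direct sum of these states, weighted by the square roots of the convex coefficients, and absorb the shifts into the fixed unitaries. This gives $f=\langle\Psi(\boldsymbol\theta)|A|\Psi(\boldsymbol\theta)\rangle$, where $\|A\|\leq1$ and $\Psi$ is prepared from a unit vector by a circuit of the form (2).

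For $\boldsymbol z\in\mathbb C^m$, the entire extension of $f$ is $\langle\Psi(\bar{\boldsymbol z})|A|\Psi(\boldsymbol z)\rangle$. Hence

$$|f(\boldsymbol z)|\leq\|\Psi(\boldsymbol z)\|\,\|\Psi(\bar{\boldsymbol z})\|. \tag{8}$$

*Choice of direction.* Let $w$ be a positive continuous function of the angles with $\langle w\rangle=1$. Write $\mathbb E$ for the average with density $w$, and set $S=\mathbb E\ln w$. We factor $w$ into conditional densities in the order in which the gates act,

$$w=\prod_jh_j(\theta_j\,|\,\theta_1,\dots,\theta_{j-1}).$$

Fix $\epsilon>0$. Lemma 1 gives functions $v_j(\theta_1,\dots,\theta_j)$ such that

$$v_j'<2,\qquad P(v_j')\,e^{-3v_j^2/8}\geq e^{-\epsilon}h_j, \tag{9}$$

where the prime denotes $\partial/\partial\theta_j$. To obtain them, divide the values of $(\theta_1,\dots,\theta_{j-1})$ into finitely many boxes on which $\ln h_j$ varies by at most $\epsilon$, uniformly in $\theta_j$, and apply the lemma once per box. In particular, $v_j$ and $v_j'$ are bounded and measurable.

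Now define

$$y_j=v_j-\mathbb E[v_j\,|\,\theta_1,\dots,\theta_{j-1}],\qquad u(s)=\mathbb E\ln|f(\boldsymbol\theta-s\boldsymbol y)|^2,\qquad s\in\mathbb C.$$

We bound $u(s)$ in two ways.

*Real steps.* Let $s\in[0,\frac12]$. With the earlier angles fixed, $\theta_j\mapsto\theta_j-sy_j$ is a diffeomorphism of the circle with derivative $1-sv_j'>0$. Changing variables in the order $\theta_m,\dots,\theta_1$ gives

$$\langle f^2\rangle=\mathbb E\Big[\frac1w\,|f(\boldsymbol\theta-s\boldsymbol y)|^2\prod_j(1-sv_j')\Big].$$

By Jensen's inequality,

$$u(s)\leq\ln\langle f^2\rangle+S-\sum_j\mathbb E\ln(1-sv_j'). \tag{10}$$

*Complex steps.* Let $\boldsymbol z=\boldsymbol\theta-s\boldsymbol y$ and $\eta_j={\rm Im}\,z_j=-y_j\,{\rm Im}\,s$. The $j$th gate multiplies the squared norm of the state by

$$\cosh\eta_j+g_j\sinh\eta_j\leq e^{g_j\eta_j+\eta_j^2/2}.$$

Here $g_j\in[-1,1]$ is the expectation of the generator in the normalized incoming state, and the inequality is Hoeffding's lemma [15] for a $\pm1$ variable with mean $g_j$.

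The incoming state depends only on $\theta_1,\dots,\theta_{j-1}$, while $y_j$ has mean zero given these angles. Therefore $\mathbb E[g_j\eta_j]=0$, and

$$\mathbb E\ln\|\Psi(\boldsymbol z)\|^2\leq\tfrac12({\rm Im}\,s)^2\sum_j\mathbb E\,y_j^2.$$

The same bound holds for $\bar{\boldsymbol z}$. Since $\mathbb E\,y_j^2\leq\mathbb E\,v_j^2$, Eq. (8) yields

$$u(s)\leq({\rm Im}\,s)^2\sum_j\mathbb E\,v_j^2. \tag{11}$$

*Combining the bounds.* For each $\boldsymbol\theta$, apply Lemma 2(a) to the entire function $s\mapsto f(\boldsymbol\theta-s\boldsymbol y)$, and then average over $\boldsymbol\theta$. The integrand is bounded above, so the integrals can be exchanged. Using (10) on $\omega_0$ and (11) on $\omega_1$, followed by parts (b) and (c) of the lemma and by (9), we find

$$\begin{aligned}\frac{u(0)}t&\leq\ln\langle f^2\rangle+S-\frac9{40}\sum_j\mathbb E\ln\Big[P(v_j')\,e^{-3v_j^2/8}\Big]\\&\leq\ln\langle f^2\rangle+\frac{31}{40}S+m\epsilon.\end{aligned}$$

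Let $\epsilon\to0$ and set $q=80/(31t)$. We have shown that, for every positive continuous density $w$,

$$\Big\langle w\ln\frac{|f|^q}{w}\Big\rangle\leq\frac{40}{31}\ln\langle f^2\rangle.$$

Finally, take $w\propto|f|^q+\delta$ and let $\delta\to0$. Since $f$ is a nonzero trigonometric polynomial, $\ln|f|$ is integrable, and the left side tends to $\ln\langle|f|^q\rangle$ by dominated convergence. This proves (6). Equation (7) follows from Markov's inequality and (5). $\square$

For barren plateaus we obtain the following consequence.

**Corollary 1.** *In the setting of Proposition 1, suppose that (4) holds and that $B,1/c\in\mathcal O({\rm poly}(n))$. Then, uniformly over derivatives of all orders,*

$$\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq c\big)\in\mathcal O\big(b^{-1.29\,n}\big). \tag{12}$$

*If also $m\in\mathcal O({\rm poly}(n))$, the same bound holds for the probability that at least one element of the gradient or the Hessian has magnitude $c$ or more.*

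This follows from (7) and the union bound, since the gap between $40/31$ and $1.29$ absorbs all polynomial factors. For comparison, Eq. (1) gives the rate $b^{-n}$.

Proposition 1 also applies to $C-\langle C\rangle$, with $B$ replaced by $2B$. It therefore improves the Chebyshev bound on the volume of a narrow gorge [5] in the same way.

## IV. A barren plateau with nearly maximal tails

We now show that little room is left for further improvement. Define

$$\gamma_1=\frac{\sqrt3}{\ln(2+\sqrt3)}=1.3151\ldots$$

**Proposition 2.** *For every $\eta>0$ there is a $b>1$ such that the following holds for all sufficiently large $n$ and all $\ell\geq1$. There is an $n$-qubit cost of the form (2), with $N=1$, $\|O\|\leq1$, and a circuit of $n-1+\ell$ single-qubit rotations, for which*

$${\rm Var}[\partial_jC]\leq b^{-n}\ \text{ for all } j,\qquad \Pr\big(|D^{i,\boldsymbol\alpha}C|\geq\tfrac12\big)\geq b^{-(\gamma_1+\eta)n}. \tag{13}$$

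*The second bound holds for every derivative, of any order, with respect to the last $\ell$ angles.*

The observable will test whether the magnetization has an atypical value. We remove its low Hermite components, which barely changes the observable but gives strong control of the variance.

*Proof.* Let $n'=n-1$. Fix a small $\delta>0$, and set

$$K=\lfloor\delta n'\rfloor,\qquad a^2=(1+\delta)K,\qquad\kappa^2=2/\sqrt3,\qquad\lambda=2-\sqrt3,$$

with $a,\kappa>0$. Constants implied by $\mathcal O(\cdot)$ are absolute, and $n$ is large in terms of $\delta$.

*Construction.* Let $\chi_k(x)=H_k(x)e^{-x^2/2}/\sqrt{2^kk!}$, where $H_k$ is the $k$th Hermite polynomial. These functions satisfy $|\chi_k|\leq1$ on the real line [16], and their generating function is

$$G_z(x)=e^{-x^2/2+\sqrt2zx-z^2/2}=\sum_{k\geq0}\chi_k(x)\frac{z^k}{\sqrt{k!}}. \tag{14}$$

Define

$$g_0(x)=e^{-a^2/2}\sum_{k\geq K}\chi_k(x)\frac{a^k}{\sqrt{k!}}.$$

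The sum over all $k\geq0$ would give $e^{-(x-\sqrt2a)^2/2}$. By the Cauchy–Schwarz inequality, the omitted terms contribute at most

$$\epsilon_n=\big(K\Pr[{\rm Poisson}(a^2)<K]\big)^{1/2},$$

which tends to zero by the Chernoff bound. Hence $g=g_0/(1+\epsilon_n)$ satisfies $|g|\leq1$, and it is uniformly within $o(1)$ of that Gaussian.

Starting from $|0\rangle^{\otimes n}$, apply $e^{-i\theta_jY/2}$ to qubit $j$ for each $j\leq n'$. Apply $\ell$ further $Y$ rotations, with angles $\varphi_1,\dots,\varphi_\ell$, to the last qubit. We measure

$$O=g(X)\otimes Z_n,\qquad X=\frac{\kappa}{\sqrt{n'}}\sum_{j\leq n'}Z_j.$$

Then $C=f(\boldsymbol\theta)\cos(\sum_k\varphi_k)$, where $f(\boldsymbol\theta)$ is the expectation value of $g(X)$. Differentiating with respect to any of the $\varphi_k$ only shifts the argument of the cosine.

*Probability of a large derivative.* Given $\boldsymbol\theta$, the outcome $X$ has mean $\bar X=\kappa\sum_j\cos\theta_j/\sqrt{n'}$ and variance at most $\kappa^2$. Let $\mathcal E$ be the event that $|\bar X-\sqrt2a|\leq0.1$. On $\mathcal E$, Jensen's inequality gives

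$$f\geq e^{-(\kappa^2+0.01)/2}-o(1)>0.55.$$

Independently, the cosine has magnitude at least $0.91$ with probability greater than $1/4$. Thus the probability in (13) is at least $\Pr(\mathcal E)/4$.

To estimate $\Pr(\mathcal E)$, give each $\theta_j$ a density proportional to $e^{\beta\cos\theta_j}$, with $\beta$ chosen so that $\cos\theta_j$ has mean $\mu=\sqrt2a/(\kappa\sqrt{n'})$. Since $\ln\langle e^{\beta\cos\theta}\rangle=\beta^2/4+\mathcal O(\beta^4)$, we have $\beta=2\mu+\mathcal O(\mu^3)$.

Under this distribution, the central limit theorem shows that the probability of $\mathcal E$ is bounded away from zero. On $\mathcal E$, the logarithm of the joint density equals $n'(\mu^2+\mathcal O(\mu^4))+\mathcal O(\sqrt n)$. As $n'\mu^2=\sqrt3(1+\delta)K$, we conclude that

$$\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq\tfrac12\big)\geq e^{-\sqrt3K-\mathcal O(\delta K)}. \tag{15}$$

*Variance.* For a function $G$, let $\|G\|_*$ be the root mean square, over $\boldsymbol\theta$, of the modulus of the expectation value of $G(X)$. This is a seminorm, and

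$$\|G\|_*^2=\mathbb E\big[G(X)\overline{G(X')}\big],$$

where $X$ and $X'$ are the outcomes of two independent runs with the same uniformly random angles. The two outcomes of each qubit are uniform signs with correlation $\langle\cos^2\theta\rangle=1/2$. Therefore

$$M(\xi,\xi'):=\mathbb E\,e^{\xi X+\xi'X'}=\Big(\cosh\tfrac{\kappa\xi}{\sqrt{n'}}\cosh\tfrac{\kappa\xi'}{\sqrt{n'}}+\tfrac12\sinh\tfrac{\kappa\xi}{\sqrt{n'}}\sinh\tfrac{\kappa\xi'}{\sqrt{n'}}\Big)^{n'}.$$

When $|\xi|+|\xi'|$ is at most a small constant times $\sqrt{n'}$, a Taylor expansion gives

$$M(\xi,\xi')=\exp\Big[\tfrac{\kappa^2}2(\xi^2+\xi\xi'+\xi'^2)+\mathcal O\big((|\xi|+|\xi'|)^4/n'\big)\Big]. \tag{16}$$

We claim that

$$\|G_z\|_*^2\leq e^{K+\mathcal O(\delta K)}\qquad\text{whenever }|z|^2=K/\lambda. \tag{17}$$

To see this, note that along any vertical line in the complex $\xi$ plane,

$$G_z(x)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\int e^{\xi x+(\xi-\sqrt2z)^2/2}\,|d\xi|.$$

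It follows that

$$\|G_z\|_*^2=\frac1{2\pi}\iint e^{{\rm Re}(z^2)-\sqrt2(z\xi+\bar z\xi')+(\xi^2+\xi'^2)/2}\,M(\xi,\xi')\,|d\xi|\,|d\xi'|. \tag{18}$$

Let $\Phi(\xi,\xi')$ be the sum of the exponent displayed in (18) and the quadratic term in (16). The Hessian of $\Phi$ has eigenvalues $1+\sqrt3$ and $1+1/\sqrt3$, with eigenvectors $(1,1)$ and $(1,-1)$. The critical point of $\Phi$ has size $\mathcal O(\sqrt K)$, and the critical value is

$${\rm Re}(z^2)-\frac{2({\rm Re}\,z)^2}{1+\sqrt3}+\frac{2({\rm Im}\,z)^2}{1+1/\sqrt3}=\lambda|z|^2=K.$$

Choose the two lines to pass through the critical point, and let $i\boldsymbol\zeta$, with $\boldsymbol\zeta\in\mathbb R^2$, be the displacement from it. Then $\Phi$ is real and $\Phi\leq K-|\boldsymbol\zeta|^2/2$.

On these lines the real parts of $\xi$ and $\xi'$ are $\mathcal O(\sqrt K)$, so Hoeffding's lemma gives $|M|\leq e^{\mathcal O(K)}$. The integrand of (18) therefore has modulus at most $e^{-|\boldsymbol\zeta|^2/4+\mathcal O(K)}$. For a large absolute constant $R_0$, the region $|\boldsymbol\zeta|>R_0\sqrt K$ thus contributes at most one. In the remaining region, (16) applies once $\delta$ is small, with error $\mathcal O(K^2/n')=\mathcal O(\delta K)$. This proves (17).

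Cauchy's formula applied to (14) on the circle $|z|^2=K/\lambda$ now gives

$$\frac{\|\chi_k\|_*}{\sqrt{k!}}\leq(\lambda/K)^{k/2}\,e^{K/2+\mathcal O(\delta K)}.$$

Summing the geometric series, we obtain

$$\langle C^2\rangle\leq\|g_0\|_*^2\leq e^{-a^2+K+\mathcal O(\delta K)}\Big(\sum_{k\geq K}\big[(1+\delta)\lambda\big]^{k/2}\Big)^2\leq\lambda^Ke^{\mathcal O(\delta K)}. \tag{19}$$

By (5), this bounds the variance of every partial derivative. Since $1/\lambda=2+\sqrt3$, Eqs. (15) and (19) imply (13) with $\ln b=\delta\ln(2+\sqrt3)-\mathcal O(\delta^2)$, provided that $\delta$ is small in terms of $\eta$. $\square$

The two propositions combine as follows.

**Corollary 2.** *Fix an order $k\geq1$. Let $\gamma_\star$ be the supremum of the exponents $\gamma$ for which there is a constant $A$ such that*

$$\Pr\big(|D^{i,\boldsymbol\alpha}C|\geq\tfrac12\big)\leq A\,{\rm Var}[\partial_iC]^{\gamma}$$

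*for every derivative of order $k$ of every cost (2) with $B=1$ and independent uniform angles. Then*

$$1.2903<\frac{40}{31}\leq\gamma_\star\leq\frac{\sqrt3}{\ln(2+\sqrt3)}<1.3152.$$

*The upper bound remains valid if only costs with a barren plateau are considered.*

## V. Discussion

We studied how strongly the gradient variance constrains the probability of a large derivative. For the circuits in (2) with uniform angles, a variance of order $b^{-n}$ forces this probability down to $\mathcal O(b^{-1.29n})$, whatever the order of the derivative or the cause of the plateau. Random restarts therefore need exponentially more trials to find a measurable gradient or Hessian element than Eq. (1) implies. On the other hand, no argument that uses only the variance and the form (2) can reach $b^{-1.32n}$ for all $b$.

Our improvement concerns large thresholds and is asymptotic. The constant $q$ is large, and we have not optimized it. For thresholds comparable to the standard deviation, Chebyshev's inequality remains the better bound. We also make no claim about shared parameters or nonuniform initializations.

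We conjecture that $\gamma_\star=\gamma_1$, for the following heuristic reason. If the conditional densities $h_j$ are nearly uniform and one keeps only second-order terms, then the construction of Appendix B with $R^2=2+\sqrt3$ gives exactly the exponent $\gamma_1$. However, that choice requires real steps larger than $1/2$, for which the change of variables behind (10) need not be invertible. We leave this problem open.

## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, "Barren plateaus in quantum neural network training landscapes," Nat. Commun. **9**, 4812 (2018).

[2] M. Larocca *et al.*, "Barren plateaus in variational quantum computing," arXiv:2405.00781.

[3] M. Cerezo and P. J. Coles, "Higher order derivatives of quantum neural networks with barren plateaus," arXiv:2008.07454.

[4] A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio, and P. J. Coles, "Effect of barren plateaus on gradient-free optimization," arXiv:2011.12245.

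[5] A. Arrasmith, Z. Holmes, M. Cerezo, and P. J. Coles, "Equivalence of quantum barren plateaus to cost concentration and narrow gorges," arXiv:2104.05868.

[6] Y. Huang and Y. Wang, "Analysis of Hessian scaling for local and global costs in variational quantum algorithms," arXiv:2602.00783.

[7] D. García-Martín, M. Larocca, and M. Cerezo, "Quantum neural networks form Gaussian processes," arXiv:2305.09957.

[8] H. Knothe, "Contributions to the theory of convex bodies," Michigan Math. J. **4**, 39 (1957).

[9] M. Talagrand, "Transportation cost for Gaussian and other product measures," Geom. Funct. Anal. **6**, 587 (1996).

[10] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[11] F. B. Weissler, "Logarithmic Sobolev inequalities and hypercontractive estimates on the circle," J. Funct. Anal. **37**, 218 (1980).

[12] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," J. Math. Pures Appl. **80**, 669 (2001).

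[13] K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii, "Quantum circuit learning," Phys. Rev. A **98**, 032309 (2018).

[14] M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, and N. Killoran, "Evaluating analytic gradients on quantum hardware," Phys. Rev. A **99**, 032331 (2019).

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Am. Stat. Assoc. **58**, 13 (1963).

[16] J. Indritz, "An inequality for Hermite polynomials," Proc. Amer. Math. Soc. **12**, 981 (1961).

## Appendix A: Proof of Lemma 1

We first prove a nonlinear inequality of Wirtinger type, and then use it to construct $v$.

**Claim.** *If $v$ is a real periodic $C^1$ function with $v'\leq2$ and $\max v=-\min v=M$, then*

$$\big\langle P(v')\,e^{-3v^2/8}\big\rangle\geq1. \tag{A1}$$

For $r\leq2$, write $P(r)=1-r+y$ with $y=r^2(6-r)/16\geq0$. Expanding gives

$$y\Big(1+\frac{r+y}6\Big)=\frac38r^2+\frac{r^4\big[(6-r)^2-16\big]}{1536}\geq\frac38r^2.$$

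In particular, $1+(r+y)/6>0$. For $d\in[0,1)$, we apply the inequality of arithmetic and geometric means to $y(1-d/6)$ and $d\,(1+(r+y)/6)$, whose sum is $y+d+dr/6$. The result is

$$P(r)\geq1-d-\Big(1+\frac d6\Big)r+2|r|\sqrt{\tfrac38}\,\sqrt{d-d^2/6}. \tag{A2}$$

Next, write $d=1-e^{-X^2}$ with $X\geq0$. Then

$$\Big(\int_0^Xe^{-x^2}dx\Big)^2=\int_0^1\frac{1-(1-d)^{1+s^2}}{1+s^2}\,ds\leq\int_0^1\Big(d-\frac{s^2d^2}2\Big)ds=d-\frac{d^2}6. \tag{A3}$$

The first equality is verified by differentiating in $X$. The inequality uses $(1-d)^p\geq1-pd+p(p-1)d^2/2$, which holds for $1\leq p\leq2$.

Now take $r=v'$ and $X^2=\frac38(M^2-v^2)$ in (A2), multiply by $e^{-3v^2/8}$, and average over the circle. The term $1-d$ contributes $e^{-3M^2/8}$. The term linear in $r$ is a total derivative and contributes zero. For the last term, note that $v$ traverses $[-M,M]$ at least twice. By (A3) and the substitution $x'=\sqrt{3/8}\,v$, this term contributes at least

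$$\frac2\pi\iint_{x\geq0,\ x^2+x'^2\leq3M^2/8}e^{-x^2-x'^2}\,dx\,dx'=1-e^{-3M^2/8}.$$

Adding the three contributions proves (A1).

To construct $v$, note that $P'<0$ on $\mathbb R$, with $P(0)=1$ and $P(2)=0$. Let $\mathcal V$ be the set of real continuous periodic functions bounded by $2\pi$ in absolute value. For each $u\in\mathcal V$, monotonicity gives a unique $\Lambda>0$ for which

$$r=P^{-1}\big(\Lambda h\,e^{3u^2/8}\big)$$

has mean zero. This $\Lambda$ depends continuously on $u$. It is at most $1/\min h$, since otherwise $r$ would be negative everywhere.

Let $Tu$ be the primitive of $r$ whose maximum and minimum sum to zero. Since $r<2$, its oscillation is at most $4\pi$, and so $Tu\in\mathcal V$. The map $T$ is continuous in the uniform norm, and its image is uniformly Lipschitz and hence precompact. Schauder's fixed point theorem therefore gives a function $v=Tv$. It satisfies $v'<2$ and

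$$P(v')\,e^{-3v^2/8}=\Lambda h.$$

Averaging this identity and using (A1) shows that $\Lambda\geq1$. $\square$

## Appendix B: Proof of Lemma 2

Let $R=4.2$ and $L=\ln R$. Consider the harmonic measure of the annulus $1<|\zeta|<R$, seen from the point $e^a$ with $0<a<L$. Let $\omega_0$ and $\omega_1$ be the images of its inner and outer parts under

$$s(\zeta)=\nu\Big(\cosh a-\frac{\zeta+\zeta^{-1}}2\Big),$$

where $\nu>0$ is fixed below. We have $s(e^a)=0$, and $\ln|G(s(\zeta))|$ is subharmonic for $\zeta\neq0$. Part (a) is then the statement that a subharmonic function is bounded by its average against harmonic measure [10].

Write $\phi=\arg\zeta$. Solving the Dirichlet problem by separation of variables, the integrals of $\cos k\phi$ against the inner and outer parts are

$$\frac{\sinh k(L-a)}{\sinh kL}\qquad\text{and}\qquad\frac{\sinh ka}{\sinh kL},$$

with the case $k=0$ understood as a limit. In particular, $t=1-a/L$. On the inner circle $s=\nu(\cosh a-\cos\phi)$, and on the outer circle ${\rm Im}\,s=-\nu\sinh L\sin\phi$.

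Let $\tau$ be a random variable with law $\omega_0/t$, and choose $\nu$ so that $\mathbb E\tau=9/40$. As $a\to L$, we have

$$\nu\to\nu_0=\frac{9/40}{\cosh L-L/\sinh L}=0.15054\ldots,$$

and the endpoints of the range of $\tau$ tend to $\nu_0(\cosh L\mp1)=0.1835\ldots$ and $0.4845\ldots$. Moreover,

$$\mathbb E\tau^2\to\Big(\frac9{40}\Big)^2+\nu_0^2\Big(\frac12+\frac{L}{\sinh2L}-\frac{L^2}{\sinh^2L}\Big)=0.05376\ldots,$$

$$\frac1t\int({\rm Im}\,s)^2\,d\omega_1\to\frac{\nu_0^2\sinh^2L}2\,(2L\coth2L-1)=0.08398\ldots$$

We can therefore fix $a$ close enough to $L$ that

$$\tfrac16\leq\tau\leq\tfrac12,\qquad\mathbb E\tau^2\leq0.054,\qquad\frac1t\int({\rm Im}\,s)^2\,d\omega_1\leq0.084375=\frac9{40}\cdot\frac38.$$

This establishes the support condition and part (c).

For part (b), define the weighted average $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E[\tau\,\cdot\,]/\mathbb E\tau$. Then $\widetilde{\mathbb E}\tau\leq0.24$, and

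$$J(r):=\frac{\mathbb E\ln(1-\tau r)}{\mathbb E\tau}=-\int_0^r\widetilde{\mathbb E}\Big[\frac1{1-\tau x}\Big]dx.$$

We must show that $J(r)\geq\ln P(r)$ for all $r<2$.

For $x\leq0$, Jensen's inequality gives $\widetilde{\mathbb E}[(1-\tau x)^{-1}]\geq(1-x/4)^{-1}$. Hence, for $r\leq0$,

$$J(r)\geq4\ln(1-r/4)=\ln\big(P(r)+r^4/256\big)\geq\ln P(r).$$

For $0\leq x<2$, the function $(1-\tau x)^{-1}$ is convex and nondecreasing in $\tau\in[\frac16,\frac12]$. We bound it by its chord and use $0.24=0.78/6+0.22/2$. With $z=2-x$, this gives

$$\widetilde{\mathbb E}\Big[\frac1{1-\tau x}\Big]\leq\frac{0.78}{1-x/6}+\frac{0.22}{1-x/2}=\frac{4.68}{z+4}+\frac{0.44}z.$$

On the other hand, $P(x)=z(z^2+4)/16$, so $-P'(x)/P(x)=1/z+2z/(z^2+4)$. Subtracting the preceding bound from this expression leaves

$$\frac{(2-z)(2.12z^2-6z+4.48)}{z(z+4)(z^2+4)}.$$

This is nonnegative for $0<z\leq2$, because the quadratic in the numerator has negative discriminant. Integrating from $0$ to $r$ gives $J(r)\geq\ln P(r)$ for $0\leq r<2$, which completes the proof. $\square$
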